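# Summable Approximation Errors for Variational Inference with Equally Weighted Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) replaces a target distribution by the closest member of a tractable family, in reverse Kullback–Leibler (KL) divergence. For mixtures of $n$ Gaussians with equal weights and a fixed covariance, Huix, Korba, Durmus and Moulines bounded the optimal error $D_n$ by $C^2(1+\log n)/n$, where $C^2$ depends on the target. Independent sampling gives $(C^2-1)/n$. Under the same hypothesis, we prove that the whole sequence of errors is summable: $\sum_n D_n\le A\,d\log(2d)\,C^2$ in dimension $d$, with $A$ an absolute constant. We also prove that $D_n=o(1/n)$. Neither conclusion can be improved by a factor tending to infinity with $n$. The same construction gives the worst-case rates for mixing distributions with bounded support or a bounded moment, and the exact exponent for sub-Gaussian ones. The upper bounds extend to the excess error of targets that are not Gaussian mixtures.

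## 1. Introduction

Bayesian computation requires expectations under a distribution $\mu^\star\propto e^{-V}$ on $\mathbb R^d$ that usually cannot be sampled directly. Variational inference substitutes a tractable distribution $\nu$, chosen in a parametric family so that $\mathrm{KL}(\nu|\mu^\star)$ is small. However well this optimization is carried out, its accuracy is limited by the *approximation error*, the smallest divergence available in the family.

Huix et al. (2024) studied this error for mixtures of $n$ Gaussians with weights $1/n$ and covariance $\epsilon^2I_d$. For this family, VI amounts to moving $n$ interacting particles. When the target is a Gaussian location mixture with the same covariance, their Theorem 7 bounds the approximation error $D_n$ by $C^2(1+\log n)/n$. Here $C^2-1$ is a chi-square mutual information.

An identity of Goldfeld et al. (2020) for independently sampled particles removes the logarithm. As far as we know, the resulting rate $O(1/n)$ is the best available under the sole hypothesis $C^2<\infty$. It leaves open whether optimizing the particles always gives a better rate than sampling them.

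**Contributions.** We show that it does. If $C^2<\infty$, then
$$
\sum_{n\ge1}D_n\le A\,d\log(2d)\,C^2\qquad\text{and}\qquad nD_n\to0 .
$$
The dependence on $n$ and on $C^2$ is optimal, and some dependence on $d$ is necessary. We then find the worst-case rates under three tail conditions on the mixing distribution: $n^{-2}$ for bounded support, $n^{-\alpha(\sigma)+o(1)}$ for sub-Gaussian tails with an explicit $\alpha(\sigma)$, and $n^{-s/(s+d)}$ for a moment of order $s$. Finally, we treat targets with no mixture representation, a case that Huix et al. left open.

Section 2 sets up the problem. Section 3 contains the upper bounds and Section 4 discusses their optimality. Section 5 reviews earlier work. The technical proofs are in the appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure of a set. The norm and inner product of $L^2(\mathbb R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Distributions are identified with their densities, and $k_\epsilon$ is the density of $\mathcal N(0,\epsilon^2I_d)$. A constant $B\ge1$ is called *moderate* if it depends only on $d$ and $B\le(2d)^{Ad}$ for an absolute constant $A$. The constants $c,K>0$ may change from line to line and never depend on $n$.

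## 2. The mollified relative entropy

Let $\mathcal P_n$ be the set of measures $\frac1n\sum_{i=1}^n\delta_{x_i}$, with repetitions allowed. The approximation error is the optimal value of the mollified relative entropy on this set:
$$
D_n=\inf_{\mu\in\mathcal P_n}\mathrm{KL}(k_\epsilon\star\mu\,|\,\mu^\star).
$$
Except in Section 3.3, we work under the hypothesis of Huix et al.

**Assumption 1.** There is a probability measure $P$ on $\mathbb R^d$ such that $\mu^\star=k_\epsilon\star P$.

Their constant is
$$
C^2=\int G\,dP,\qquad\text{where}\quad G(m)=\int\frac{k_\epsilon(x-m)^2}{k_\epsilon\star P(x)}\,dx .
$$
Both $D_n$ and $C^2$ are invariant under a common rescaling of $P$ and $\epsilon$, so **we take $\epsilon=1$ from now on**. Put $\phi=k_1$, $\phi_m=\phi(\cdot-m)$, $f_\mu=\phi\star\mu$ and $f=f_P$. Restricting $P$ to a ball of positive mass gives
$$
\log f(x)\ge-|x|^2/2-K(1+|x|), \tag{1}
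$$
so $G$ is finite and continuous.

We will work with the functions $v_m=\phi_m/\sqrt f$ and $v_\mu=f_\mu/\sqrt f$. They satisfy $\int v_m\,dP(m)=\sqrt f$ and $\langle v_m,\sqrt f\rangle=\|\sqrt f\|=1$. In particular $G(m)=\|v_m\|^2\ge1$. Jensen's inequality gives $\mathrm{KL}(f_\mu|f)\le\log\|v_\mu\|^2$. Hence, for all $\mu\in\mathcal P_n$ and $\lambda\in\mathbb R$,
$$
1-e^{-\mathrm{KL}(f_\mu|f)}\le1-\|v_\mu\|^{-2}\le\lambda^2\|v_\mu\|^2-2\lambda+1=\|\lambda v_\mu-\sqrt f\|^2. \tag{2}
$$
The free parameter $\lambda$ will allow us to discard part of the mass of $P$.

If the $x_i$ are drawn independently from $P$, then $\mathbb E\|v_\mu\|^2=1+(C^2-1)/n$ (Goldfeld et al., 2020, Lemma 1). This gives the known bound
$$
D_n\le\log\Big(1+\frac{C^2-1}{n}\Big). \tag{3}
$$

## 3. Approximation Guarantees

### 3.1 Summability of the errors

Our main result needs no hypothesis beyond the finiteness of $C^2$.

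**Theorem 1.** *Suppose that Assumption 1 holds and $C^2<\infty$. Then $nD_n\to0$, and*
$$
\sum_{n=1}^\infty D_n\le A\,d\log(2d)\,C^2
$$
*for an absolute constant $A$. More precisely, there are a moderate constant $B$ and a function $\rho:\mathbb R^d\to[0,1]$, positive $P$-almost everywhere, such that for every $n$*
$$
1-e^{-D_n}\le\frac{200}{n}\int G(m)\,\psi\big(n\rho(m)\big)\,dP(m),\qquad \psi(t)=\min\{1,\ B\sqrt t,\ B/t\}. \tag{4}
$$

With $\psi$ replaced by $1$, the integral in (4) equals $C^2$ and we recover the order of (3). The gain is that each part of the target contributes at this order only for a limited range of $n$. A region of mass $p$ can be ignored when $n\ll1/p$, and it can be discretized accurately when $n\gg1/p$. We use independent sampling only in between.

The next proposition provides these regions. It is proved in Appendices A and B.

**Proposition 2.** *There is a moderate constant $B$ such that every probability measure $P$ admits a countable Borel partition of $\mathbb R^d$ into* tiles *$T_j$ with the following properties. For integers $\ell\ge1$, define the* cells *and their masses by*
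$$
S_{j\ell}=\{m\in T_j:\ 4^{\ell-1}\le G(m)<4^\ell\},\qquad p_{j\ell}=P(S_{j\ell}).
$$

*(a) For each $R\ge0$, at most $B(1+R)^d$ tiles meet the ball $\{|m|\le R\}$.*

*(b) Every cell satisfies $4^\ell p_{j\ell}^2\le16\,\big\|\int_{S_{j\ell}}v_m\,dP(m)\big\|^2$.*

*(c) For every $n$ and every union of cells $M$,*
$$
1-e^{-D_n}\le\frac2n\int_MG\,dP+B\sum_j\Big(\sum_{\ell:\,S_{j\ell}\not\subset M}2^\ell\min\{p_{j\ell},1/n\}\Big)^2. \tag{5}
$$

*Inequality (5) remains true if the particles in the definition of $D_n$ must lie in a given Borel set of full $P$-measure.*

*Proof of Theorem 1.* Let $\rho(m)$ be the mass of the cell containing $m$. Fix $n$, and let $M$ be the union of the cells with $B^{-2}\le np_{j\ell}\le B$.

Every sequence $x_\ell\in[0,1]$ satisfies
$$
\Big(\sum_\ell2^\ell x_\ell\Big)^2\le49\sum_\ell4^\ell x_\ell^{3/2}. \tag{6}
$$
To see this, call the last sum $Y^2$, so that $x_\ell\le\min\{1,(Y2^{-\ell})^{4/3}\}$. The terms with $2^\ell\le Y$ contribute at most $2Y$ to $\sum_\ell2^\ell x_\ell$. The others contribute at most $Y/(1-2^{-1/3})\le5Y$.

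Apply (6) in each tile, with $x_\ell=\min\{np_{j\ell},1\}$ for cells outside $M$ and $x_\ell=0$ otherwise. Since $4^\ell p_{j\ell}\le4\int_{S_{j\ell}}G\,dP$, the last term of (5) is at most
$$
\frac{196\,B}{n}\int_{M^c}G\,\min\{(n\rho)^{1/2},(n\rho)^{-1}\}\,dP=\frac{196}{n}\int_{M^c}G\,\psi(n\rho)\,dP .
$$
On $M$ we have $\psi(n\rho)=1$, so (4) follows.

Let $\mathcal E_n$ be the right side of (4). If $n\ge400C^2$, then $\mathcal E_n\le1/2$, and therefore $D_n\le2\mathcal E_n$. Dominated convergence gives $n\mathcal E_n\to0$, hence $nD_n\to0$.

The function $\psi(t)/t$ is nonincreasing. Thus, for every $p>0$,
$$
\sum_{n\ge1}\frac{\psi(np)}{n}\le\int_0^\infty\frac{\psi(t)}t\,dt=3+3\log B .
$$
It follows that $\sum_{n\ge400C^2}D_n\le1200(1+\log B)C^2$. For the remaining terms, (3) and $\log(1+x)\le\sqrt x$ give
$$
\sum_{n<400C^2}D_n\le\sum_{n<400C^2}\frac{C}{\sqrt n}\le40C^2.
$$
Since $B$ is moderate, $\log B$ is at most an absolute multiple of $d\log(2d)$. ∎

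### 3.2 Worst-case rates under tail conditions

Proposition 2 does not require $C^2<\infty$, so it also applies to heavy-tailed targets. For $\sigma>0$, define
$$
\alpha(\sigma)=\max_{1\le q\le2}\{q-\sigma^2q(q-1)\}=
\begin{cases}
2-2\sigma^2,&\sigma^2\le1/3,\\[2pt]
\dfrac{(1+\sigma^2)^2}{4\sigma^2},&1/3\le\sigma^2\le1,\\[6pt]
1,&\sigma^2\ge1.
\end{cases} \tag{7}
$$
In the three cases, the maximizer is $q=2$, $q=(1+\sigma^2)/(2\sigma^2)$ and $q=1$.

**Theorem 3.** *Fix $d\ge1$, $R,\sigma,s>0$ and $L\ge2$. Under Assumption 1, as $n\to\infty$:*

*(i) $\sup D_n\asymp n^{-2}$ over all $P$ supported in $\{|m|\le R\}$;*

*(ii) $\sup D_n=n^{-\alpha(\sigma)+o(1)}$ over all $P$ with $\int e^{|m|^2/(2\sigma^2)}dP\le L$;*

*(iii) $\sup D_n\asymp n^{-s/(s+d)}$ over all $P$ with $\int|m|^s\,dP\le L$.*

For general $\epsilon$, replace $m$ by $m/\epsilon$ in these conditions. Part (i) squares the sampling rate, with no logarithmic factor and no regularity assumption on $P$. By part (ii), the worst-case exponent exceeds $1$ exactly when the sub-Gaussian scale of $P$ is smaller than the width of the components.

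*Proof of the upper bounds.* We use (5) with $M=\emptyset$. In each case its right side will tend to zero uniformly over the class, so it suffices to bound it. All constants below are uniform over the class.

(i) By convexity of $t\mapsto1/t$, we have $G(m)\le\int e^{|m-m'|^2}dP(m')\le e^{4R^2}$ when $|m|\le R$. So every cell of positive mass has $2^\ell\le2e^{2R^2}$. By Proposition 2(a),
$$
1-e^{-D_n}\le16B^2(1+R)^de^{4R^2}\,n^{-2}.
$$

(ii) The mean $\bar m$ and the second moment of $P$ are bounded over the class, so Jensen's inequality gives $f\ge c\,\phi_{\bar m}$. Hence, for $q\in[1,2]$,
$$
\int\phi_m^qf^{1-q}\,dx\le Ke^{q(q-1)|m-\bar m|^2/2}. \tag{8}
$$
Let $q$ be the maximizer in (7), for which $\sigma^2q(q-1)\le2/3$. Fix $0<\eta<1/3$ and put $\theta=\sigma^2q(q-1)+\eta<1$.

Let $S$ be a cell of level $\ell$ and mass $p>0$, and put $f_S=\int_S\phi_m\,dP(m)\le f$. Jensen's inequality, (8) and Hölder's inequality give
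$$
\int\frac{f_S^2}{f}\le\int f_S^qf^{1-q}\le Kp^{q-1}\int_Se^{\theta|m|^2/(2\sigma^2)}dP\le Kp^{q-\theta}=Kp^{\alpha-\eta}.
$$
By Proposition 2(b), $2^\ell p\le Kp^{(\alpha-\eta)/2}$. Since $(\alpha-3\eta)/2\in[0,1]$,
$$
2^\ell\min\{p,1/n\}\le2^\ell p\,(np)^{-(\alpha-3\eta)/2}\le Kn^{-(\alpha-3\eta)/2}p^\eta .
$$

Now consider the cells whose distance to the origin lies in $[k,k+1)$. By Proposition 2(a) and (8) with $q=2$, there are at most $K(1+k)^{d+2}$ of them. Each has mass at most $Le^{-k^2/(2\sigma^2)}$. Therefore $\sum_{j,\ell}p_{j\ell}^\eta\le K$, and the right side of (5) is at most $Kn^{-\alpha+3\eta}$. Here $\eta$ can be arbitrarily small.

(iii) We have $\int f_S^2/f\le P(S)$, so Proposition 2(b) gives $p_{j\ell}\le16\cdot4^{-\ell}$. Put $a_j=\min\{P(T_j),1/n\}$. The inner sum in (5) is at most
$$
\sum_\ell2^\ell\min\{a_j,16\cdot4^{-\ell}\}\le16\sqrt{a_j}.
$$
Separating the tiles that meet $\{|m|\le R\}$ from the others, we obtain for every $R>0$
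$$
1-e^{-D_n}\le256B\Big(\frac{B(1+R)^d}{n}+LR^{-s}\Big).
$$
Take $R=n^{1/(s+d)}$. ∎

The matching lower bounds are proved in Appendix C.

### 3.3 Targets without a mixture representation

We now drop Assumption 1. The relevant quantity is then the excess of $D_n$ over
$$
D_\infty=\inf_\mu\mathrm{KL}(f_\mu|\mu^\star),
$$
where $\mu$ ranges over all probability measures.

**Corollary 4.** *Let $\mu^\star\propto e^{-V}$ satisfy $D_\infty<\infty$. The infimum is attained at some $P$. With $G$ and $C^2$ computed from this $P$, Theorem 1 and the upper bounds of Theorem 3 hold for $D_n-D_\infty$ in place of $D_n$.*

*In particular, if $V(x)\ge a|x|^2-b$ for some $a>1/2$ and $b\in\mathbb R$, then $D_n=D_\infty+O(n^{-2})$.*

For general $\epsilon$, the last condition reads $a>1/(2\epsilon^2)$.

*Proof.* Sublevel sets of $\mathrm{KL}(\cdot|\mu^\star)$ are tight, and tightness of $(\phi\star\mu_k)$ implies tightness of $(\mu_k)$. Lower semicontinuity then gives a minimizer $P$.

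Put $f=f_P$ and $W(m)=\int\phi_m\log(f/\mu^\star)$. Since $D_\infty<\infty$, we have $\int f|\log(f/\mu^\star)|<\infty$. So the integral defining $W(m)$ converges absolutely for $P$-almost every $m$, and $W\in L^1(P)$. Whenever $\int f_\mu|\log(f/\mu^\star)|<\infty$,
$$
\mathrm{KL}(f_\mu|\mu^\star)=\mathrm{KL}(f_\mu|f)+\int W\,d\mu. \tag{9}
$$

Take $\mu=(1+th)P$, with $h$ bounded, $\int h\,dP=0$ and $|t|$ small. Then $|f_\mu/f-1|\le|t|\|h\|_\infty$, so $\mathrm{KL}(f_\mu|f)\le t^2\|h\|_\infty^2$. Minimality of $P$ forces $\int Wh\,dP=0$. Hence there is a Borel set $\Omega$ of full $P$-measure on which $W$ converges absolutely and equals $D_\infty$.

If $\mu\in\mathcal P_n$ has its atoms in $\Omega$, then (9) becomes
$$
\mathrm{KL}(f_\mu|\mu^\star)-D_\infty=\mathrm{KL}(f_\mu|f).
$$
Both (3) and (5) hold with the particles restricted to $\Omega$, which proves the first assertion.

Under the growth condition on $V$, (1) gives $W(m)\ge c|m|^2-K$. Thus $\Omega$ is bounded, and Theorem 3(i) applies. ∎

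## 4. Optimality of the Guarantees

The next result addresses the roles of $n$, $C^2$ and $d$ in Theorem 1. It is proved in Appendix C.

**Proposition 5.** *There are targets satisfying Assumption 1 with the following properties.*

*(i) For every $d$ and every positive sequence $w_n\to\infty$, some target has $C^2\le2$, $\sum_nw_nD_n=\infty$ and $\limsup_n nw_nD_n=\infty$.*

*(ii) For every $d$ and every integer $k\ge25$, some target has $C^2\le k$ and $\sum_nD_n\ge\lfloor k/25\rfloor$.*

*(iii) For all large $d$, some target has $C^2\le5$ and $\sum_nD_n\ge c\log d$, where $c>0$ is absolute.*

By (i), no rate can be attached to the convergence $nD_n\to0$ without further assumptions. In particular, this convergence is not uniform over targets with $C^2\le2$, although the sum of the errors is bounded uniformly over them.

## 5. Related work

*Approximation guarantees for VI.* Huix et al. (2024) adapt the greedy argument of Li and Barron (1999) to the reverse KL. Petit-Talamon et al. (2025) extend their argument to isotropic components with different variances. Our proof is not greedy and builds a separate configuration for each $n$. The identity used in Corollary 4 is an instance of the Pythagorean relation for information projections (Csiszár, 1975).

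*Smoothed empirical measures.* Goldfeld et al. (2020) and Block et al. (2022) analyze independently sampled particles. Our counterexample in Proposition 5(i) borrows their device of widely separated atoms, but its lower bound must hold for every placement of the particles. The first two regimes of (7) parallel those of sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004).

*Free weights.* Ma et al. (2024) use local moment matching to obtain sharp rates when the weights are also optimized. For bounded or sub-Gaussian $P$, those rates are at least exponentially fast. Theorem 3 therefore measures the cost of imposing equal weights.

*Discrepancy and coresets.* Equally weighted point sets that beat Monte Carlo are known for the uniform norm and for kernel discrepancies (Karnin and Liberty, 2019; Phillips and Tai, 2020; Tai, 2020; Dwivedi and Mackey, 2021). Balancing the terms of a Taylor expansion, as we do inside a cell, is an idea used by Karnin and Liberty. Our rounding lemma is the linear dependence method of Beck and Fiala (1981) and Bárány and Grinberg (1981). The additional difficulty here is the weight $1/f$, under which errors from infinitely many regions of small mass must be added up.

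*Log-concave geometry.* Our tiles rely on the self-concordance of log-Laplace transforms of log-concave measures, an idea taken from Bubeck and Eldan (2015). The operator bound in Lemma 7 is proved by complex interpolation in the manner of Stein (1956).

## 6. Conclusion

Under the hypothesis that previously gave errors of order $(\log n)/n$ or $1/n$, the approximation errors of equally weighted Gaussian mixtures are summable, with a sum at most linear in $C^2$ and nearly linear in $d$. The same construction gives matching worst-case rates under three tail conditions.

The best constant in Theorem 1 lies between the orders $\log d$ and $d\log d$, and we have not closed this gap. We have also not identified the factor $n^{o(1)}$ in Theorem 3(ii). Finally, these results concern optimal configurations, and they do not show that gradient descent finds one.

---

# Appendix

Appendix A constructs the tiles and proves the auxiliary lemmas. Appendix B deduces Proposition 2. Appendix C contains all the lower bounds.

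## A. Lemmas for the proof of Proposition 2

We use two facts from Lovász and Vempala (2007, Theorem 5.14 and Lemma 5.17). Let $Y$ be a log-concave random vector in $\mathbb R^k$ with mean zero and identity covariance. Then:

- its density is at most $2^{8k}k^{k/2}$;
- if $k=1$, then $\mathbb P(|Y|>t)\le e^{1-t}$ for $t>1$, and consequently $\mathbb EY^4\le65$.

Recall also that linear images of log-concave vectors are log-concave.

Put $u_m=v_m/\sqrt{G(m)}$. Then
$$
u_m(x)=e^{m\cdot x-\Phi(x)-g(m)},\qquad\Phi(x)=\tfrac12|x|^2+\tfrac12\log f(x),\qquad g(m)=\tfrac12\log\int e^{2m\cdot x-2\Phi(x)}dx .
$$
The function $\log f+|x|^2/2$ is a log-Laplace transform, hence convex. Thus $\nabla^2(2\Phi)\succeq I_d$, and $u_m^2$ is a log-concave probability density.

Let $b_m$ and $\Sigma_m$ be the mean and covariance of $u_m^2$. Then $\nabla g(m)=b_m$ and $\nabla^2g(m)=2\Sigma_m$. By the inequality of Brascamp and Lieb (1976), a density $e^{-U}$ with $\nabla^2U\succeq I_d$ has covariance at most $I_d$, so $\Sigma_m\preceq I_d$. Define
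$$
|h|_m=|\Sigma_m^{1/2}h|\le|h|,\qquad E(m,t)=\{m':|m'-m|_m\le t\}.
$$

**Lemma 6.** *If $|h|_m\le1/18$, then $\frac12|a|_m\le|a|_{m+h}\le2|a|_m$ for all $a\in\mathbb R^d$. Moreover*
$$
u_{m+h}(x)=e^{-\beta}\,u_m(x)\,e^{h\cdot(x-b_m)},
$$
*where $\beta\in[0,1/81]$ does not depend on $x$.*

*Proof.* Let $X$ have density $u_{m+th}^2$, and put $\bar X=X-\mathbb EX$. Differentiation and the Cauchy–Schwarz inequality give
$$
\Big|\frac d{dt}|a|^2_{m+th}\Big|=2\,\big|\mathbb E[(h\cdot\bar X)(a\cdot\bar X)^2]\big|\le2\sqrt{65}\,|h|_{m+th}\,|a|_{m+th}^2 .
$$
For nonzero $a$ and $h$, this yields $|\frac d{dt}\log|a|_{m+th}|\le9|h|_{m+th}$.

Taking $a=h$ shows that $t\mapsto1/|h|_{m+th}$ is $9$-Lipschitz. So $|h|_{m+th}\le|h|_m/(1-9t|h|_m)$ for $t\in[0,1]$. Integrating in $t$,
$$
\big|\log(|a|_{m+h}/|a|_m)\big|\le-\log(1-9|h|_m)\le\log2 .
$$
The formula for $u_{m+h}$ holds with
$$
\beta=g(m+h)-g(m)-h\cdot b_m=2\int_0^1(1-t)|h|^2_{m+th}\,dt\in[0,4|h|_m^2].\qquad∎
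$$

**The tiles.** Let $r=1/(144\sqrt d)$. Choose a maximal family of points $m_j$ such that the ellipsoids $E(m_j,r/5)$ are pairwise disjoint. This family is countable.

For any $m$, the ellipsoid $E(m,r/5)$ meets some $E(m_j,r/5)$. Applying Lemma 6 twice through a common point gives $|\cdot|_{m_j}\le4|\cdot|_m$, and so $|m-m_j|_{m_j}\le r$. Thus the ellipsoids $E(m_j,r)$ cover $\mathbb R^d$. We set
$$
T_j=E(m_j,r)\setminus\bigcup_{i<j}E(m_i,r),\qquad E_j=E(m_j,1/18).
$$

The larger ellipsoids $E_j$ have bounded overlap:
$$
\sum_j\mathbf 1_{E_j}\le\Lambda_d:=(1+160\sqrt d)^d. \tag{10}
$$
Indeed, suppose $m\in E_j$. By Lemma 6, $|m_j-m|_m\le1/9$, and the $|\cdot|_m$-ball of radius $r/10$ around $m_j$ lies in $E(m_j,r/5)$. These balls are disjoint, so (10) follows by comparing volumes.

We use the local coordinates
$$
y_j(x)=\Sigma_{m_j}^{-1/2}(x-b_{m_j}),\qquad z_j(m)=\Sigma_{m_j}^{1/2}(m-m_j).
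$$
For $m\in E_j$, Lemma 6 reads
$$
u_m=e^{-\beta_j(m)}\,u_{m_j}\,e^{z_j(m)\cdot y_j},\qquad \tfrac12\le e^{-\beta_j(m)}\le1. \tag{11}
$$
The error made in the tile $T_j$ will be dominated by a multiple of
$$
U_j=u_{m_j}\,e^{|y_j|/72}.
$$
The next two lemmas show that these functions add up almost as if they were orthonormal.

**Lemma 7.** *Let $\Phi,\Psi:\mathbb R^d\to\mathbb R$ be continuous, and suppose that $J(x,m)=\Phi(x)+\Psi(m)-x\cdot m\ge0$ everywhere. Then the integral operator with kernel $e^{-J}$ has norm at most $(2\pi)^{d/2}$ on $L^2(\mathbb R^d)$.*

*Proof.* Take bounded, compactly supported $\zeta,\eta$ with $\|\zeta\|=\|\eta\|=1$, and define
$$
H(w)=w^{d/2}\iint e^{-wJ(x,m)}\zeta(x)\eta(m)\,dx\,dm,\qquad\operatorname{Re}w\ge0 .
$$
This function is continuous on the closed half-plane and holomorphic inside it. Since $J\ge0$, we have $|H(w)|\le|w|^{d/2}\|\zeta\|_1\|\eta\|_1$.

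For $w=it$ with $t\ne0$ real, the kernel is $e^{-it\Phi(x)}e^{itx\cdot m}e^{-it\Psi(m)}$. By Plancherel's theorem, it defines an operator of norm $(2\pi/|t|)^{d/2}$. Hence $|H|\le(2\pi)^{d/2}$ on the imaginary axis. The Phragmén–Lindelöf principle gives $|H(1)|\le(2\pi)^{d/2}$.

The kernel $e^{-J}$ is nonnegative, so monotone convergence extends the bound to all of $L^2$. ∎

**Lemma 8.** *There is a moderate constant $B_0$ such that $\|\sum_jc_jU_j\|^2\le B_0\sum_jc_j^2$ for all $c_j\ge0$.*

*Proof.* For any $y$, the ball $\{|z|\le1/18\}$ contains a ball of radius $1/72$ on which $z\cdot y\ge|y|/72$. Averaging (11) over $E_j$ therefore gives
$$
U_j(x)\le\frac{2\cdot4^d}{|E_j|}\int_{E_j}u_m(x)\,dm .
$$
The unit ball has volume at least $d^{-d/2}$. So, for $m\in E_j$, the density bound and Lemma 6 give
$$
\|u_m\|_\infty^2\le2^{8d}d^{d/2}(\det\Sigma_m)^{-1/2}\le2^{9d}d^{d/2}(\det\Sigma_{m_j})^{-1/2}\le(18\cdot2^9d)^d\,|E_j| .
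$$

Let $\Psi$ be the Legendre transform of $\Phi$. It is finite and continuous because $\Phi$ is strongly convex. With $J$ as in Lemma 7, we have $u_m(x)=\|u_m\|_\infty e^{-J(x,m)}$. Consequently
$$
\sum_jc_jU_j(x)\le2\cdot4^d(18\cdot2^9d)^{d/2}\int e^{-J(x,m)}\eta(m)\,dm,\qquad\eta=\sum_jc_j|E_j|^{-1/2}\mathbf 1_{E_j}.
$$
By (10), $\|\eta\|^2\le\Lambda_d\sum_jc_j^2$. Lemma 7 completes the proof. ∎

**Lemma 9.** *Let $Q$ be a probability measure on a Borel set $S$. Let $F_1\equiv1,F_2,F_3,\dots$ be measurable functions from $S$ to $[-1,1]$. For each integer $k\ge1$, there are $x_1,\dots,x_k\in S$ such that*
$$
\Big|\sum_{a=1}^kF_i(x_a)-k\int F_i\,dQ\Big|\le i\qquad\text{for all }i\ge1 .
$$

*Proof.* The inequality is automatic for $i\ge2k$. The mean of a bounded finite-dimensional random vector lies in the convex hull of its values. So some finitely supported nonnegative measure on $S$ has the same integrals of $F_1,\dots,F_{2k}$ as $kQ$.

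Let $s$ be the number of its noninteger weights. The total mass is $k$, so $s\ne1$. If $s\ge2$, some nonzero perturbation of these $s$ weights preserves the integrals of $F_1,\dots,F_{s-1}$. Move in that direction until one of the weights first becomes an integer, and repeat until $s=0$.

The total mass remains $k$, and each weight stays between the floor and the ceiling of its initial value. The integral of $F_i$ does not change as long as $s>i$. After that, at most $i$ weights move, each by at most $1$ in total. The final integer weights define the points $x_a$. ∎

## B. Proof of Proposition 2

**Part (a).** Suppose $m\in T_j$ and $|m|\le R$. Since $|\cdot|_{m_j}\le|\cdot|$, the Euclidean ball of radius $1/36$ around $m$ lies in $E_j$. By (10) and a comparison of volumes, there are at most $\Lambda_d(1+36R)^d$ such indices $j$.

**Part (b).** For $m\in S_{j\ell}$, formula (11) gives
$$
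v_m=2^\ell\,t(m)\,u_{m_j}\,e^{z_j(m)\cdot y_j},\qquad\tfrac14\le t(m)\le1,\quad|z_j(m)|\le r, \tag{12}
$$
where $t(m)=2^{-\ell}\sqrt{G(m)}\,e^{-\beta_j(m)}$. The vector $y_j$ has mean zero under $u_{m_j}^2$. So Jensen's inequality gives $\langle v_m,u_{m_j}\rangle\ge2^\ell/4$. Integrate over the cell and use $\|u_{m_j}\|=1$.

**Part (c).** We may assume $\int_MG\,dP<\infty$. Intersect all cells with the prescribed set of full measure, and ignore the cells of mass zero. Call a cell $S$ outside $M$ *heavy* if $nP(S)\ge1$, and *light* otherwise. Let $\lambda$ be the total mass of $M$ and the heavy cells. Suppose first that $\lambda>0$, and put $N=n/\lambda\ge n$.

*Allocation.* Give $k_M=\lfloor NP(M)\rfloor$ particles to $M$ and none to the light cells. The number of particles left is $\lceil\sum_{S\text{ heavy}}NP(S)\rceil$. We can therefore give each heavy cell a number $k_S\in\{\lfloor NP(S)\rfloor,\lceil NP(S)\rceil\}$ of particles so that the total is exactly $n$.

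For $S=M$, or for $S$ a cell outside $M$, define the error
$$
e_S=\frac1N\sum_{i:\,x_i\in S}v_{x_i}-\int_Sv_m\,dP(m).
$$
The measure $\mu=\frac1n\sum_i\delta_{x_i}$ satisfies, pointwise,
$$
\lambda v_\mu-\sqrt f=e_M+\sum_{S\not\subset M}e_S. \tag{13}
$$

*The set $M$.* If $P(M)=0$, then $e_M=0$. Otherwise, draw its particles independently from $P(\cdot|M)$. Let $\bar v$ and $\bar G$ be the means of $v_m$ and $G(m)$ under this law. Since $\|\bar v\|^2\le\bar G$ and $0\le NP(M)-k_M<1$,
$$
N^2\,\mathbb E\|e_M\|^2=k_M(\bar G-\|\bar v\|^2)+(NP(M)-k_M)^2\|\bar v\|^2\le NP(M)\bar G .
$$
Fix a realization with $\|e_M\|^2\le n^{-1}\int_MG\,dP$.

*Light cells.* Since $r\le1/72$, formula (12) gives $|e_S|\le2^\ell p_{j\ell}U_j$ for $S=S_{j\ell}$.

*Heavy cells.* Let $S=S_{j\ell}$ be heavy. For a multi-index $\gamma\in\mathbb N^d$, put $F_\gamma(m)=t(m)(z_j(m)/r)^\gamma$, so that $|F_\gamma|\le1$ on $S$. By (12),
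$$
v_m=2^\ell u_{m_j}\sum_\gamma F_\gamma(m)\frac{(ry_j)^\gamma}{\gamma!}.
$$
For fixed $x$, this series converges absolutely and uniformly in $m\in S$.

List the constant function $1$ first, followed by the $F_\gamma$ in order of increasing degree $|\gamma|_1$. Then $F_\gamma$ has index at most $1+\binom{|\gamma|_1+d}{d}$. Choose the particles in $S$ by Lemma 9, with $Q=P(\cdot|S)$ and $k=k_S\ge1$. Since $|k_S-NP(S)|\le1$,
$$
\Big|\sum_{i:\,x_i\in S}F_\gamma(x_i)-N\int_SF_\gamma\,dP\Big|\le2+\binom{|\gamma|_1+d}{d}\le2^{|\gamma|_1+d+1}.
$$
Summing the series and using $2r\sqrt d=1/72$, we get
$$
|e_S|\le\frac{2^{\ell+d+1}}{N}\,u_{m_j}e^{2r|y_j|_1}\le\frac{2^{\ell+d+1}}{n}\,U_j .
$$

*Adding the errors.* Every cell outside $M$ thus satisfies $|e_{S_{j\ell}}|\le2^{d+1}2^\ell\min\{p_{j\ell},1/n\}\,U_j$. By Lemma 8,
$$
\Big\|\sum_{S\not\subset M}e_S\Big\|^2\le4^{d+1}B_0\sum_j\Big(\sum_{\ell:\,S_{j\ell}\not\subset M}2^\ell\min\{p_{j\ell},1/n\}\Big)^2. \tag{14}
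$$
Combining (2), (13), (14) and the bound on $e_M$ proves (5). The moderate constant $B=\max\{2\cdot4^{d+1}B_0,\,36^d\Lambda_d\}$ serves for both (a) and (c).

Finally, if $\lambda=0$, all cells of positive mass are light. Then (14) still holds with $e_S=-\int_Sv_m\,dP(m)$, and its left side is $\|\sqrt f\|^2=1$. So the right side of (5) is at least $1$, and (5) is trivial. ∎

## C. Proofs of the lower bounds

Recall that $\mathrm{KL}(f_\mu|f)\ge\int(\sqrt{f_\mu}-\sqrt f)^2$. For any measurable $H$, the Cauchy–Schwarz inequality then gives
$$
\Big(\int|H|\,|f_\mu-f|\Big)^2\le2\,\mathrm{KL}(f_\mu|f)\int H^2(f_\mu+f). \tag{15}
$$
For a set $I$, write $f(I)=\int_If$ and $\Delta=\int_I|f_\mu-f|$. Taking $H=\mathbf 1_I$ yields
$$
\mathrm{KL}(f_\mu|f)\ge\frac{\Delta^2}{4f(I)+2\Delta}. \tag{16}
$$
The right side is increasing in $\Delta$.

Placing a one-dimensional $P$ on a coordinate axis of $\mathbb R^d$ leaves $C^2$ unchanged. By data processing, it does not decrease $D_n$. One-dimensional examples therefore apply in every dimension.

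### C.1 An atom lighter than a particle

The following lemma says that heavier atoms cannot imitate a light one, wherever they are placed.

**Lemma 10.** *Let $d=1$ and $r_0>0$. There is $c=c(r_0)\in(0,1]$ with the following property. For all $t\ge0$, $r\ge r_0$ and $b\in\mathbb R$, and for every finite sum $\xi$ of atoms of mass at least $2$,*
$$
\int_t^{t+1}|\phi\star\xi-\phi-b\phi_{-r}|\ge c\,(1+t)^{-6}\phi(t+1).
$$

*Proof.* Call the integral $\Delta_0$, and put $\eta=\xi-\delta_0-b\delta_{-r}$. Fix a smooth probability density $\tau$ with compact support in $(0,1)$. Put $\tau_t=\tau(\cdot-t)$ and $\omega=\phi\star\tau_t$. Then $\omega>0$ and $\omega(0)\ge\phi(t+1)$.

We have $(x+\partial_x)\phi_m=m\phi_m$. So, for every polynomial $q$, integration by parts gives
$$
\int q\,\omega\,d\eta=\int\big[q(x-\partial_x)\tau_t\big](x)\,(\phi\star\eta)(x)\,dx .
$$
Apply this to $q_1(m)=(1+m/r)^2$ and $q_2(m)=m^2q_1(m)$, both of which vanish at $-r$. In both cases the bracket is bounded by $K(1+t)^4$, with $K$ depending only on $r_0$. The nonnegative measure $\zeta=q_1\omega\,\xi/\omega(0)$ therefore satisfies
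$$
|\zeta(\mathbb R)-1|\le\kappa,\qquad\int m^2\,d\zeta\le\kappa,\qquad\text{where }\kappa=K(1+t)^4\Delta_0/\omega(0).
$$

Next, $\omega(m)/\omega(0)\ge e^{-(t+1)|m|-m^2/2}$. Hence $q_1\omega/\omega(0)\ge3/4$ on $[-\delta,\delta]$, where $\delta=c_1/(1+t)$ and $c_1\in(0,1]$ depends only on $r_0$.

If $\xi$ has an atom in this interval, then $\zeta(\mathbb R)\ge3/2$, so $\kappa\ge1/2$. Otherwise $\kappa\ge\delta^2(1-\kappa)$. In both cases $\kappa\ge\delta^2/2$, which proves the lemma. ∎

### C.2 Lower bounds in Theorem 3

**Parts (i) and (ii).** Take $P=(1-p)\delta_0+p\delta_r$ with $p=1/(2n)$, and let $I=[r+t,r+t+1]$. For $\mu\in\mathcal P_n$, apply Lemma 10 to the translate of $\mu/p$ by $-r$. We have
$$
\Delta\ge cp(1+t)^{-6}\phi(t+1),\qquad f(I)\le\phi(r+t)+p\phi(t).
$$

For (i), choose $r=R$ and $t=0$. Then (16) gives $D_n\ge cn^{-2}$.

For (ii), choose $r=\sigma\sqrt{2\log(1/p)}$, so that $\int e^{m^2/(2\sigma^2)}dP\le2$. Let $q$ be the maximizer in (7), and put $t=(q-1)r$. With $a=1+\sigma^2(q-1)^2$ and $a'=\sigma^2q^2$, we obtain $\Delta\ge p^{a+o(1)}$ and $f(I)\le p^{a'}+p^a$. By (16),
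$$
D_n\ge p^{\,2a-\min\{a,a'\}+o(1)}.
$$
The exponent equals $\alpha(\sigma)$ in each regime:

- if $\sigma^2\le1/3$, then $a=1+\sigma^2\ge a'=4\sigma^2$;
- if $1/3\le\sigma^2\le1$, then $a=a'=\alpha(\sigma)$;
- if $\sigma^2\ge1$, then $a=1\le a'$.

**Part (iii).** Let $\kappa>0$ be a small constant depending on $d$. Define $R$ and $p$ by $p=(5R)^{-s}$ and $np=\kappa R^d$. Then $R\asymp n^{1/(s+d)}$ and $p\asymp n^{-s/(s+d)}$.

Fix $z$ with $|z|=4R$, and let $Q$ be uniform on the ball of radius $R$ around $z$. Put $P=(1-p)\delta_0+pQ$, so that $\int|m|^sdP\le1$. Given $\mu\in\mathcal P_n$, let $k$ be the number of particles within distance $3R$ of $z$.

If $k\le np/2$, let $I$ be the ball of radius $2R$ around $z$. Gaussian tail bounds give $f(I)=p(1+o(1))$ and $f_\mu(I)\le p/2+o(p)$. So (16) gives $\mathrm{KL}(f_\mu|f)\ge cp$.

If $k>np/2$, let $I$ be the union of the unit balls around these $k$ particles. Then $f_\mu(I)\ge c_dk/n$. The set $I$ lies at distance at least $R-1$ from the origin, so for large $n$ we have $f(I)\le K_d\kappa k/n$. Here $c_d$ and $K_d$ depend only on $d$. For small $\kappa$, it follows that $\Delta\ge f_\mu(I)/2\ge f(I)$. Then (16) gives $\mathrm{KL}(f_\mu|f)\ge\Delta/6\ge cp$. ∎

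### C.3 Proof of Proposition 5

**Part (i).** For $k\ge0$, let $c_k\in(0,1]$ be the lower bound in Lemma 10 with $t=k$ and $r_0=1$. Start from $m_0=0$ and $a_0=1$. Given $r_k$, define
$$
m_k=m_{k-1}+r_k,\qquad a_k=a_{k-1}e^{-r_k^2/2-kr_k},\qquad N_k=\lfloor1/(2a_k)\rfloor .
$$
The functions $h_k=a_k\phi_{m_k}$ satisfy $h_k(x)/h_{k-1}(x)=e^{r_k(x-m_k-k)}$. Choose $r_k\ge2^{k+1}$ inductively, so large that:

- $a_k\le c_{k-1}a_{k-1}/8$;
- $\sum_{i\le k-2}h_i\le\frac{c_k}4h_{k-1}$ on $[m_k,\infty)$;
- $w_n\ge k/c_k^2$ for all $n\ge N_k/2$.

The second condition can be met because $h_i(x)/h_{k-1}(x)\to0$ as $x\to\infty$ for each $i\le k-2$.

Put $Z=\sum_ka_k\in[1,2]$ and $P=Z^{-1}\sum_ka_k\delta_{m_k}$. Then
$$
C^2=\sum_{k\ge0}\int\phi_{m_k}\frac{h_k}{\sum_ih_i}\le1+\sum_{k\ge1}\int\phi(x)\min\{1,e^{r_k(x-k)}\}\,dx\le1+\sum_{k\ge1}\Big(\int_k^\infty\phi+\frac1{r_k}\Big)\le2 .
$$

Fix $k\ge1$ and let $I=[m_k+k,m_k+k+1]$. On $I$ we have $h_{k-1}\le h_k\le a_k$. By the first two conditions, the other $h_i$ sum to at most $c_ka_k/2$ there. In particular $f(I)\le3a_k$.

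If $n\le N_k$ and $\mu\in\mathcal P_n$, the atoms of $Z\mu/a_k$ have mass at least $2$. Apply Lemma 10 after translating by $-m_k$, with $r=r_k$ and $b=a_{k-1}/a_k$. It gives $Z\Delta/a_k\ge c_k-c_k/2$, so $\Delta\ge c_ka_k/4$. By (16), $D_n\ge c_k^2a_k/200$. Since $a_k\ge1/(4N_k)$,
$$
w_nD_n\ge\frac{k}{800N_k}\qquad\text{for }N_k/2\le n\le N_k .
$$
Letting $k\to\infty$ proves both claims.

**Part (ii).** Let $P$ be uniform on $\{1,\dots,k\}$. Since $f\ge\phi_i/k$ for each $i$, we have $C^2\le k$. We also have $f\le2/k$. For $\mu\in\mathcal P_n$, the inequalities $f_\mu\ge\phi_{x_i}/n$ give $\int f_\mu\log f_\mu\ge-\log(n\sqrt{2\pi e})$. Hence $D_n\ge\log(k/(9n))$, which is at least $1$ when $n\le k/25$.

**Part (iii).** Let $P$ be uniform on the unit sphere. Jensen's inequality gives $f\ge e^{-1/2}\phi$, so $C^2\le e^{3/2}<5$. All constants in this part are absolute.

Write $\mathsf M_k(\nu)=\int m^{\otimes k}d\nu(m)$. Fix $\mu\in\mathcal P_n$ and put $Y=\int|m|^8d\mu$. Let $\mathsf A$ be a symmetric tensor of order $k\le4$ and Hilbert–Schmidt norm $1$. Put $H(x)=\mathsf A\cdot\mathrm{He}_k(x)$, where $\mathrm{He}_k$ is the Hermite tensor. For a standard Gaussian vector $\Gamma$,
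$$
H(m+\Gamma)=\sum_{i=0}^k\binom ki\,\mathsf A\cdot\big(m^{\otimes(k-i)}\otimes\mathrm{He}_i(\Gamma)\big).
$$
The terms are orthogonal, and the $i$-th has second moment at most $\binom ki^2i!\,|m|^{2(k-i)}$. Thus $\int H\phi_m=\mathsf A\cdot m^{\otimes k}$ and $\int H^2\phi_m\le K(1+|m|^8)$. Optimizing (15) over $\mathsf A$ gives
$$
\mathrm{KL}(f_\mu|f)\ge c\,\frac{\|\mathsf M_k(\mu)-\mathsf M_k(P)\|_{HS}^2}{1+Y},\qquad k\le4. \tag{17}
$$

Let $d\le n\le d^2/200$. If $Y<1/16$, then $\operatorname{tr}\mathsf M_2(\mu)\le Y^{1/4}<1/2$, whereas $\operatorname{tr}\mathsf M_2(P)=1$. So
$$
\|\mathsf M_2(\mu)-\mathsf M_2(P)\|_{HS}^2\ge\frac1{4d}\ge\frac1{4n}.
$$
If $Y\ge1/16$, we use instead
$$
\|\mathsf M_4(\mu)\|_{HS}^2=\frac1{n^2}\sum_{i,j}(x_i\cdot x_j)^4\ge\frac Yn,\qquad\|\mathsf M_4(P)\|_{HS}^2=\frac3{d(d+2)}\le\frac Y{4n}.
$$
These give $\|\mathsf M_4(\mu)-\mathsf M_4(P)\|_{HS}^2\ge Y/(4n)$.

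In both cases, (17) gives $\mathrm{KL}(f_\mu|f)\ge c/n$. Hence $D_n\ge c/n$ for $d\le n\le d^2/200$, and summing over this range proves the claim. ∎
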